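# From KL-Free Bounds Back to Priors: A Converse to the PAC-Bayes Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Laviolette, Marchand and Roy (2011) found a generalization bound for majority votes in which the KL-divergence does not appear. We determine how far any bound of this kind can depart from PAC-Bayes theory. Consider any bound that depends on the posterior and its empirical risk, and that holds whatever the voters compute. We construct a single prior such that, whenever this bound certifies a generalization gap $\Delta$, the PAC-Bayes argument certifies $O(\Delta\ln(e/\Delta))$. The logarithm is necessary. For Gaussian posteriors of fixed covariance, the classical PAC-Bayes-kl bound matches every competitor to first order. With $n$ voters, the largest factor by which the KL term of Catoni's linear bound can be beaten is $(1+o(1))\ln\ln n$. We also characterize the families of posteriors that have KL-free bounds on the first two moments of the margin.

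## 1. Introduction

In this paper, we prove a converse to the PAC-Bayes theorem. That theorem turns a prior into a risk bound (McAllester, 2003; Seeger, 2002; Catoni, 2007). We turn a risk bound, however it was proved, into a prior.

Our starting point is Theorem 2 of Laviolette et al. (2011). For quasi-uniform posteriors, it controls the two moments of the margin that make up the C-bound (Lacasse et al., 2007). It contains no KL term, and it does not depend on the number of voters. Germain et al. (2015) extended it to aligned posteriors. Other bounds replace the KL-divergence by a strongly convex function (Kakade et al., 2008), by another divergence (Bégin et al., 2016; Kuzborskij et al., 2024), or by the regret of an online learner (Lugosi & Neu, 2023). These results give sufficient conditions for generalization. They leave open which families of posteriors can do without the KL term, and whether a method that uses no prior could be much better.

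We answer both questions through one lower bound, which applies to an arbitrary risk bound and involves a prior extracted from it (Theorem 4). It shows that the PAC-Bayes argument matches every competitor up to a logarithmic factor (Theorem 5). For Gaussian posteriors, even the leading constant is matched (Theorem 6). On $n$ voters, the KL term of Catoni's linear bound can be reduced by a factor of at most about $\ln\ln n$ (Theorem 7). Finally, a family has a KL-free bound exactly when its log-likelihood ratios with respect to some prior have uniformly small tails (Theorem 8).

The logarithmic losses cannot be avoided. In Section 6, we build posteriors from hash functions and prove a KL-free bound for them that no prior reproduces. This example attains the factor $\ln\ln n$ with constant $1$.

Our results concern bounds that, like the PAC-Bayes theorem, hold for all bounded real-valued voters. Bounds that use the VC-dimension of the voters, their smoothness, or a data-dependent prior have more information and are not covered.

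## 2. Definitions and notation

Let $\mathcal H$ be a measurable space whose elements name the voters. A *task* consists of an input space $\mathcal X$, a distribution $D$ on $\mathcal X\times\{-1,+1\}$, and a jointly measurable assignment of outputs $h(x)\in[-1,1]$. The sample $S$ consists of $m\ge 8$ independent draws from $D$. For $D'\in\{D,S\}$ and a posterior $Q$ on $\mathcal H$, the first two moments of the margin are
$$\mathcal M_Q^{D'}=\mathbf E_{D'}\,\mathbf E_{h\sim Q}\,yh(x),\qquad \mathcal M_{Q^2}^{D'}=\mathbf E_{D'}\big(\mathbf E_{h\sim Q}\,yh(x)\big)^2 .$$
The loss of $h$ on $z=(x,y)$ is $\ell(h,z)=(1-yh(x))/2$, and its risk is $R_{D'}(h)=\mathbf E_{D'}\ell(h,z)$. The Gibbs risk is
$$R_{D'}(G_Q)=\mathbf E_{h\sim Q}R_{D'}(h)=(1-\mathcal M_Q^{D'})/2 .$$
Every measurable $[0,1]$-valued loss comes from a task, by taking $y=1$.

**Definition 1.** *Fix $m$, a confidence parameter $\delta$, and a nonempty family $\mathcal Q$ of posteriors. A* certificate *is a function $U:\mathcal Q\times[0,\infty)\to\mathbb R$, nondecreasing in its second argument, such that for every task, with probability at least $1-\delta$,*
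$$R_D(G_Q)\le U\big(Q,R_S(G_Q)\big)\qquad\text{for all }Q\in\mathcal Q .$$

Nothing is assumed about the way $U$ depends on $Q$.

For a prior $P$, let $\iota_{Q|P}=\ln(dQ/dP)$, with value $+\infty$ on a $P$-null set carrying the singular part of $Q$. Thus $\mathrm{KL}(Q\|P)=\mathbf E_Q\,\iota_{Q|P}$. Writing $\iota$ for $\iota_{Q|P}$, we have, for every $f\ge0$,
$$\mathbf E_Q\big[fe^{-\iota};\ \iota<\infty\big]\le \mathbf E_Pf,\qquad P(\iota>t)\le e^{-t}. \tag{1}$$
Moreover,
$$P\ge P'/N\quad\Longrightarrow\quad \iota_{Q|P}\le\iota_{Q|P'}+\ln N\quad Q\text{-almost surely}. \tag{2}$$

Let $\mathrm{kl}(a\|\rho)$ be the KL-divergence between Bernoulli laws. It is jointly convex. Suppose that $a\le\rho$, that $a'\in[a,1]$ is a multiple of $1/m$, and that $\rho'\le\rho$. Then $\pi=\Pr(\mathrm{Bin}(m,\rho')\le a'm)$ satisfies
$$\pi\ge \frac{e^{-m\,\mathrm{kl}(a\|\rho)}}{m+1}\qquad\text{and}\qquad \pi\ge\frac{e^{-2m\,\mathrm{kl}(a\|\rho)}}{4}. \tag{3}$$
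Indeed, $a'm$ is a median of $\mathrm{Bin}(m,a')$ (Kaas & Buhrman, 1980), so $\pi\ge1/2$ if $\rho'\le a'$. Otherwise $\mathrm{kl}(a'\|\rho')\le\mathrm{kl}(a\|\rho)$. The first inequality is then the standard bound on a binomial term. The second follows from data processing, which gives $m\,\mathrm{kl}(a'\|\rho')\ge\frac12\ln\frac1\pi-\ln2$.

## 3. The Laplace certificate, the bound attached to a prior

Maurer (2004) showed that if $a$ is the average of $m\ge8$ iid variables in $[0,1]$ with mean $\rho$, then $\mathbf E\,e^{m\,\mathrm{kl}(a\|\rho)}\le2\sqrt m$. By Markov's inequality, for any prior $P$, with probability at least $1-\delta$,
$$\mathbf E_{h\sim P}\,e^{m\,\mathrm{kl}(R_S(h)\|R_D(h))}\le 2\sqrt m/\delta . \tag{4}$$
A change of measure gives the PAC-Bayes-kl bound
$$m\,\mathrm{kl}\big(R_S(G_Q)\|R_D(G_Q)\big)\le \mathrm{KL}(Q\|P)+\ln(2\sqrt m/\delta). \tag{5}$$
The KL-free bound of Laviolette et al. (2011) on the first moment also follows from (4), with a symmetry in place of the change of measure. We therefore consider the best certificate implied by (4).

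**Definition 2.** *The* Laplace certificate *of $P$ is*
$$U_P(Q,r)=\sup\Big\{\mathbf E_Q\,\rho\ :\ \mathbf E_Q\,a\le r,\ \ \mathbf E_P\,e^{m\,\mathrm{kl}(a\|\rho)}\le2\sqrt m/\delta\Big\},$$
*where $a,\rho:\mathcal H\to[0,1]$ range over measurable functions.*

By (4), this is a certificate, and it is at least as tight as (5). For finite $\mathcal H$, it is the value of a convex program.

Earlier optimality results start from a given prior. Langford (2005) and Blanchard & Fleuret (2007) give examples on which Occam-type bounds are tight. Foong et al. (2021) and Hellström & Guedj (2024) optimize over the convex function used in the PAC-Bayes proof. Picard-Weibel et al. (2025) give conditions that a prior must meet for its bound to be small. Our quantifiers are in the other order: a competing bound is given, and we must find one prior that matches it at every posterior.

## 4. From arbitrary certificates to priors

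Two difficulties arise. A certificate comes with no reference measure, and posteriors overlap, so their empirical risks cannot simply be made independent. The next lemma deals with both. A family is either covered by a prior or contains many members that a single sampled voter can tell apart.

**Lemma 3.** *Let $\mathcal Q$ be nonempty, let $p\in[0,1]$ and $\eta\in(0,1]$, and let $M\ge1$ be an integer. Put $\Lambda=18M/\eta^2$. At least one of the following holds.*

*(a) There is a uniform mixture $P$ of at most $\Lambda$ members of $\mathcal Q$ such that $Q(\iota_{Q|P}>\ln\Lambda)<p$ for all $Q\in\mathcal Q$.*

*(b) There are $Q_1,\dots,Q_M\in\mathcal Q$ and functions $\psi_1,\dots,\psi_M\ge0$ with $\sum_j\psi_j\le1$ such that, for every $i$,*
$$|\mathbf E_{Q_i}\psi_i-p|\le\eta,\qquad \sum_{j\ne i}\mathbf E_{Q_i}\psi_j\le\eta .$$

*Proof.* Suppose that (a) fails, and let $N=\lceil 8M/\eta\rceil\le\eta\Lambda/2$. Choose any $Q_1\in\mathcal Q$ and put $A_1=\mathcal H$. For $i=2,\dots,N$, let $P_i$ be the uniform mixture of $Q_1,\dots,Q_{i-1}$. Since (a) fails, there is $Q_i\in\mathcal Q$ for which the set $A_i=\{\iota_{Q_i|P_i}>\ln\Lambda\}$ has $Q_i(A_i)\ge p$. By (1),
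$$\sum_{j<i}Q_j(A_i)=(i-1)P_i(A_i)\le N/\Lambda\le\eta/2 .$$
The sets $B_j=A_j\setminus\bigcup_{i>j}A_i$ are disjoint, and $\sum_jQ_j(A_j\setminus B_j)\le N\eta/2$. Hence at least $N/2$ indices satisfy $Q_j(B_j)\ge p-\eta$.

Choose a uniformly random set $I$ of $2M$ such indices. Given that $i\in I$, any other index belongs to $I$ with probability at most $4M/N\le\eta/2$. Since the $B_j$ are disjoint, the conditional expectation of $\sum_{j\in I\setminus\{i\}}Q_i(B_j)$ is at most $\eta/2$. So, for some $I$, this sum has average at most $\eta/2$ over $i\in I$, and it is at most $\eta$ for at least $M$ indices. Keep $M$ of these. Put $\psi_j=c_j\mathbf 1_{B_j}$, with $c_j\in[0,1]$ chosen so that $\mathbf E_{Q_j}\psi_j=\min\{p,Q_j(B_j)\}$. □

This argument adapts the maximal-code construction of Feinstein (1954), with posteriors as codewords and voters as channel outputs. The same duality between codes and mixtures underlies the redundancy-capacity theorem (Merhav & Feder, 1995). We combine it with independent errors, as used by Langford (2005) for the Occam bound.

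The next theorem says that if a fraction $p$ of the posterior carries $t$ nats of information, then the certificate must allow that fraction to overfit by $t$ nats.

**Theorem 4. (The converse)** *Let $U$ be a certificate with $\delta\le1/2$. There is a prior $P$, a finite mixture of members of $\mathcal Q$, with the following property. Let $Q\in\mathcal Q$, $t\ge0$, and $p,a,b,\rho\in[0,1]$ satisfy*
$$p\le Q(\iota_{Q|P}>t+10\ln m),\qquad a\le\rho,\qquad m\,\mathrm{kl}(a\|\rho)\le t+\ln(1/\delta).$$
*Then*
$$U\Big(Q,\ pa+(1-p)b+\frac4m\Big)\ \ge\ p\rho+(1-p)b-\frac4m . \tag{6}$$

*Proof.* For each grid point $\omega=(p',a',b',\rho')\in\{0,\frac1m,\dots,1\}^4$, define
$$r_\omega=p'a'+(1-p')b',\qquad R_\omega=p'\rho'+(1-p')b',\qquad \pi_\omega=\Pr(\mathrm{Bin}(m,\rho')\le a'm),$$
$$\mathcal Q_\omega=\{Q\in\mathcal Q:\ U(Q,r_\omega+2/m)<R_\omega-2/m\}.$$
If $\mathcal Q_\omega$ is empty or $\pi_\omega=0$, let $P_\omega$ be any member of $\mathcal Q$. Otherwise, apply Lemma 3 to $\mathcal Q_\omega$ with parameters $p'$, $\eta=1/m$ and $M=\lceil2\delta/\pi_\omega\rceil$.

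Alternative (b) is impossible. To see this, let an example be a vector $z\in\{0,1\}^M$ of independent Bernoulli($\rho'$) variables, and let
$$\ell(h,z)=b'+\sum_j\psi_j(h)(z_j-b')\in[0,1].$$
Let $\bar z_i$ be the sample mean of coordinate $i$. With probability $1-(1-\pi_\omega)^M\ge1-e^{-2\delta}>\delta$, some $i$ has $\bar z_i\le a'$. For that $i$, the inequalities in (b) give
$$R_S(G_{Q_i})\le r_\omega+2/m,\qquad R_D(G_{Q_i})\ge R_\omega-2/m .$$
Since $Q_i\in\mathcal Q_\omega$, the certificate fails with probability greater than $\delta$, a contradiction.

So (a) holds, with a mixture $P_\omega$ and a threshold $\Lambda_\omega=18Mm^2$. Let $P$ be the average of the $(m+1)^4$ measures $P_\omega$.

Now suppose that (6) fails. Round $a$ up and $p,b,\rho$ down to obtain a grid point $\omega$. This changes each of $pa+(1-p)b$ and $p\rho+(1-p)b$ by at most $2/m$, so $Q\in\mathcal Q_\omega$. By (3), $\pi_\omega\ge\delta e^{-t}/(m+1)$, and hence $M\le3(m+1)e^t$. We obtain
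$$Q(\iota_{Q|P_\omega}>\ln\Lambda_\omega)<p'\le p,\qquad \Lambda_\omega\le54(m+1)^3e^t . \tag{7}$$
Since $54(m+1)^7\le m^{10}$ for $m\ge8$, (2) gives $Q(\iota_{Q|P}>t+10\ln m)<p$. This contradicts the assumption on $p$. □

We now show that the Laplace certificate of this prior matches $U$ everywhere.

**Theorem 5. (Completeness of PAC-Bayes)** *There is an absolute constant $C$ with the following property. Let $U$ be a certificate with $\delta\le1/8$, and let $P$ be the prior of Theorem 4. For every $Q\in\mathcal Q$ and $r\in[0,1]$ such that*
$$\Delta\stackrel{\text{def}}{=}U(Q,r+4/m)-r+4/m\le1,$$
*we have*
$$U_P(Q,r)-r\le C\,\Delta\ln(e/\Delta).$$

*Proof.* The task with constant loss $r$ shows that $U(Q,r)\ge r$, so $\Delta\ge4/m$. Let $(a,\rho)$ be feasible in Definition 2, with $\mathbf E_Q\rho>r$. Replacing $a$ by $a+\theta(\rho-a)_+$ for $\theta\in[0,1]$ does not increase $\mathrm{kl}(a\|\rho)$. We may therefore assume that $\mathbf E_Qa=r$. Write $\iota=\iota_{Q|P}$, $\kappa=m\,\mathrm{kl}(a\|\rho)$ and $d=\ln(1/\delta)>2$.

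We partition $\mathcal H$ and bound the contribution $g(E)=\mathbf E_Q[\rho-a;E]$ of each part $E$. Only parts with $g(E)>0$ matter. For such a part, let $p=Q(E)$, and let $a_E,\rho_E$ be the conditional means of $a,\rho$ on $E$. Let $b$ be the conditional mean of $a$ outside $E$, or $0$ if $p=1$. For $s\in[0,1]$, put $\rho_s=a_E+s(\rho_E-a_E)$. Then
$$pa_E+(1-p)b=r,\qquad p\rho_s+(1-p)b=r+s\,g(E),\qquad m\,\mathrm{kl}(a_E\|\rho_s)\le s\sup_E\kappa ,$$
the last by convexity. Whenever Theorem 4 applies to $(p,a_E,b,\rho_s)$, it gives $g(E)\le\Delta/s$.

*The exceptional part.* By (1) and Markov's inequality, the set $\{\iota<\infty,\ \kappa>\iota+d+2\ln m\}$ has $Q$-measure at most $2m^{-3/2}\le\Delta$. We remove it from all the parts below.

Put $T_0=\max\{20\ln m,\ m\Delta^2\}$ and $T_j=2^jT_0$. Let $J\ge0$ be the least integer with $T_J\ge2m$, so that $J\le2+2\log_2(1/\Delta)$.

*The parts $\{T_j<\iota\le T_{j+1}\}$, for $0\le j<J$.* Take $t=T_j/2$, so that $t+10\ln m\le T_j$. On this part, $\kappa\le2T_j+d+2\ln m\le5(t+d)$. Theorem 4 applies with $s=1/5$, and $g(E)\le5\Delta$.

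*The part $\{\iota>T_J\}$.* Take $t=T_J/2\ge m$ and $s=1/2$. We always have $\mathrm{kl}(a_E\|\rho_{1/2})\le\ln2$, so Theorem 4 applies and $g(E)\le2\Delta$.

*The part $\{\iota\le T_0\}$.* Here $\kappa\le K_0\stackrel{\text{def}}{=}d+1.1\,T_0$. Take $s=d/(7K_0)$, and consider the task in which every voter has loss $pz+(1-p)b$, where $z$ is Bernoulli($\rho_s$). By (3), the empirical risk is at most $r+1/m$ with probability at least $\frac14e^{-2d/7}>\delta$. Hence $U(Q,r+1/m)\ge r+s\,g(E)$. Together with Pinsker's inequality, this gives
$$g(E)\le\min\Big\{\frac{7K_0}{d}\,\Delta,\ \sqrt{\frac{K_0}{2m}}\Big\}.$$
If $d\ge T_0$, this is at most $15\Delta$. If $d<T_0=m\Delta^2$, it is at most $2\Delta$. If $d<T_0=20\ln m$, it is at most $147\,\Delta\ln m$. In this last case $m\Delta^2\le20\ln m\le15\sqrt m$, which implies $\ln m\le6\ln(e/\Delta)$.

Adding the contributions gives $\mathbf E_Q\rho-r\le C\Delta\ln(e/\Delta)$. □

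Livni & Moran (2020) showed that PAC-Bayes bounds cannot explain why thresholds are learnable. This is consistent with Theorem 5, because the VC bound for thresholds uses what the voters compute.

## 5. How much of the KL-divergence can be removed

Gaussian posteriors are the usual choice for linear classifiers and neural networks. When their covariance is fixed, the bound (5) matches every certificate up to lower-order terms, in any dimension.

**Theorem 6.** *Let $\mathcal Q$ be any family of Gaussians $N(u,I)$ on a Euclidean space. Let $U$ be a certificate with $\delta\le1/2$, and let $P$ be the prior of Theorem 4. For $Q\in\mathcal Q$, put*
$$K=\mathrm{KL}(Q\|P),\qquad t=K-10\sqrt{K\ln m}-35\ln m .$$
*If $t\ge0$, $r\le\rho$ and $m\,\mathrm{kl}(r\|\rho)\le t+\ln(1/\delta)$, then $U(Q,r+4/m)\ge\rho-5/m$.*

*Proof.* The prior is a finite mixture of members of $\mathcal Q$, so $K$ is finite. Suppose that the conclusion is false. Then (6) fails for $p=1-1/m$ and $a=b=r$. The derivation of (7) did not use the assumption on $p$, so (7) holds. Put $T=t+6\ln m\ge\ln\Lambda_\omega$. Then $P_\omega$ is a uniform mixture of $N'\le e^T$ Gaussians $N(u_j,I)$, and $Q(\iota_{Q|P_\omega}\le T)>1/m$.

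Write $Q=N(u,I)$, $h=u+g$ with $g$ standard Gaussian, and $v_j=u_j-u$. Then
$$\frac{dP_\omega}{dQ}=\frac1{N'}\sum_jf_j,\qquad f_j=e^{\langle g,v_j\rangle-|v_j|^2/2}.$$
Call $j$ *far* if $|v_j|^2>20T$. We have $\mathbf E\sqrt{f_j}=e^{-|v_j|^2/8}$. By Markov's inequality and a union bound, the probability that some far $j$ has $f_j\ge e^{-T}/2$ is at most $\sqrt2e^{-T}\le1/(2m)$. Therefore, with probability at least $1/(2m)$,
$$F(g)\stackrel{\text{def}}{=}\ln\Big(\frac1{N'}\sum_{j\text{ not far}}f_j\Big)\ge-T-\ln2 .$$
The gradient of $F$ is a convex combination of vectors of norm at most $\sqrt{20T}$. Gaussian concentration gives $\Pr(F\ge\mathbf EF+x)\le e^{-x^2/(40T)}$. Hence
$$\mathrm{KL}(Q\|P_\omega)\le-\mathbf EF\le T+\ln2+\sqrt{40T\ln(2m)} .$$
By (2), $K$ exceeds the left side by at most $4\ln(m+1)$. Thus $K\le t+10\sqrt{t\ln m}+34\ln m\le K-\ln m$, a contradiction. □

Concentration of the logarithm of a mixture density is a known tool in channel coding (Polyanskiy & Verdú, 2014). Discarding the far components is what makes the estimate independent of the dimension.

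We next consider arbitrary posteriors on $n$ voters. Fix $\beta>0$ and $\delta\le1/8$. Call $\Gamma:\mathcal Q\to[0,\infty)$ a *valid penalty* if, for every $m\ge 8$ and every task, with probability at least $1-\delta$,
$$(1-e^{-\beta})\,R_D(G_Q)\le\beta\,R_S(G_Q)+\Gamma(Q)/m\qquad\text{for all }Q\in\mathcal Q. \tag{8}$$
The linear form of the bound of Catoni (2007) states that $\mathrm{KL}(Q\|P)+\ln(1/\delta)$ is a valid penalty for every prior $P$.

**Theorem 7.** *Let $|\mathcal H|=n\ge3$. For every valid penalty $\Gamma$, there is a prior $P$ such that*
$$\mathrm{KL}(Q\|P)\le(\Gamma(Q)+C)(\ln\ln n+C)\qquad\text{for all }Q\in\mathcal Q,$$
*where $C$ depends only on $\beta$.*

*Proof.* For $m=8,16,32,\dots$, let $P_m$ be the prior that Theorem 4 assigns to the certificate (8). Let $P$ be $\sum_m(2/m)P_m$ plus one half of the uniform distribution. Then $\iota\stackrel{\text{def}}{=}\iota_{Q|P}\le\ln(2n)$.

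Given $t\ge1$, put $x=t/(e^\beta-1-\beta)$ and $y=e^\beta x$, so that $y-x-\beta x=t$. Let $m$ be the least power of two that is at least $\max\{8,2y,2y^2\}$. From $\ln(1+s)\le s$,
$$m\,\mathrm{kl}\Big(\frac xm\Big\|\frac ym\Big)\le-\beta x+(y-x)+\frac{(y-x)^2}{m-y}\le t+1 .$$
By (2), Theorem 4 applies to $P_m$ with $a=x/m$, $\rho=y/m$, $b=0$ and $p=Q(\iota>t+11\ln m)$. It gives
$$\beta(px+4)+\Gamma(Q)\ge(1-e^{-\beta})(py-4).$$
Since $(1-e^{-\beta})y=y-x$, this implies $pt\le\Gamma(Q)+4\beta+4$. As $m=O_\beta(t^2)$, there is $C_0\ge1$, depending only on $\beta$, such that
$$Q(\iota>t+22\ln t+C_0)\le\frac{\Gamma(Q)+C_0}{t}\qquad\text{for all }t\ge1 .$$
Integrating this tail gives
$$\mathrm{KL}(Q\|P)\le1+C_0+(\Gamma(Q)+C_0)\int_1^{\ln(2n)}\Big(1+\frac{22}t\Big)\frac{dt}t,$$
which proves the claim. □

We now return to bounds with no complexity term. Say that $\mathcal Q$ has a *KL-free bound of rate* $(\varepsilon_m)$ for the first moment if, for every $m\ge8$ and every task, with probability at least $7/8$,
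$$|\mathcal M_Q^S-\mathcal M_Q^D|\le\varepsilon_m\qquad\text{for all }Q\in\mathcal Q .$$
The definition for the second moment is the same, with $Q^2$ in place of $Q$. Put
$$\tau_P(t)=\sup_{Q\in\mathcal Q}Q(\iota_{Q|P}>t).$$

**Theorem 8. (KL-free families)**

*(i) If $\mathcal Q$ has a KL-free bound of rate $(\varepsilon_m)$ for either moment, then some prior $P$ satisfies $\tau_P(4m)\le2\varepsilon_m+16/m$ for $m=8,16,32,\dots$*

*(ii) For every prior $P$ and for each moment, $\mathcal Q$ has a KL-free bound of rate*
$$\frac4{\sqrt m}\Big(1+\int_0^{\sqrt m}\tau_P(x^2)\,dx\Big).$$

*In particular, for either moment, the two conditions in each row are equivalent.*

| There is a KL-free bound of rate | Some prior has $\tau_P(t)$ of order |
|---|---|
| $o(1)$ | $o(1)$ |
| $O(m^{-\alpha})$, for a given $0<\alpha<1/2$ | $O(t^{-\alpha})$ |
| $m^{-1/2}(\ln m)^{O(1)}$ | $t^{-1/2}(\ln t)^{O(1)}$ |

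*Proof.* (i) The functions $(1\pm yh(x))/2$ are the margins of two other tasks on the same examples. Since $v=(\frac{1+v}2)^2-(\frac{1-v}2)^2$, a bound for the second moment gives one for the first, with rate $2\varepsilon_m$ and probability $3/4$. In either case, $U(Q,r)=r+\varepsilon_m$ is a certificate with $\delta=1/4$. Let $P_m$ be its prior. Theorem 4 with $t=m$, $a=b=0$ and $\rho=1/2$ gives
$$Q(\iota_{Q|P_m}>m+10\ln m)\le2\varepsilon_m+16/m .$$
Take $P=\sum_{m=8,16,\dots}(4/m)P_m$, and use (2) together with $m+11\ln m\le4m$.

(ii) Let $Z_h=\sqrt m\,|(\mathbf E_S-\mathbf E_D)\,yh(x)|$. By Hoeffding's lemma, this is the absolute value of a $1$-subgaussian variable, so $\mathbf Ee^{Z_h^2/4}\le\sqrt2$. With probability at least $7/8$, we thus have $\mathbf E_Pe^{Z_h^2/4}\le8\sqrt2$.

Put $V=\ln(1+e^{Z_h^2/4-\iota})$, where $\iota=\iota_{Q|P}$. Then $Z_h^2/4\le\min\{m,\ \iota_++V\}$. By (1) and Jensen's inequality, $\mathbf E_Q\sqrt V\le\sqrt{\ln(1+8\sqrt2)}<2$. Hence
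$$\sqrt m\,|\mathcal M_Q^S-\mathcal M_Q^D|\le\mathbf E_QZ_h\le2\,\mathbf E_Q\sqrt{\min\{\iota_+,m\}}+4 .$$
The last expectation is at most the integral in the statement. For the second moment, apply this argument to the products $h(x)h'(x)$, with posterior $Q^2$ and prior $P^2$. The log-likelihood ratio is $\iota(h)+\iota(h')$, so the expectation at most doubles.

The table follows from (i), (ii) and the monotonicity of $\tau_P$. □

Quasi-uniform posteriors satisfy $dQ/dP\le2$ for the uniform prior. They are therefore the extreme case in which $\tau_P$ vanishes beyond $\ln2$. The square root of a logarithm in (ii) is the batch counterpart of the regularizer of Negrea et al. (2021), and the first row is in the spirit of the control-measure theorem of Bartle et al. (1955). The new part is the quantitative necessity in (i).

## 6. Hash posteriors, a bound that no prior explains

We show that the logarithmic losses in Theorems 5, 7 and 8 are necessary. The construction uses universal hashing (Carter & Wegman, 1979).

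Let $\mathbb F$ be the field with $2^L$ elements, identified linearly with $\{0,1\}^L$. Let $[x]_k$ denote the first $k$ bits of $x$. The voters of *level* $k\in\{1,\dots,L\}$ are the triples $(k,\xi,s)$ with $\xi\in\mathbb F$ and $s\in\{0,1\}^k$. There are at most $2^{2L+1}$ voters in all. Let $P^k$ be uniform on level $k$. For $u\in\mathbb F$, let $Q_u^k$ be the law of $(k,\xi,[\xi u]_k)$ for uniform $\xi$. Given probabilities $(w_k)$, put
$$Q_u=\sum_kw_kQ_u^k,\qquad P^*=\sum_kw_kP^k .$$
On level $k$, we have $\iota_{Q_u|P^*}=k\ln2$ almost surely under $Q_u$.

For $u\ne v$, the product $\xi(u-v)$ is uniform. Consequently, the functions $dQ_u^k/dP^k-1$ are orthogonal in $L^2(P^k)$, with squared norm $2^k-1$. Given a loss $\ell$, write $f_u^k=\mathbf E_{Q_u^k}\ell(h,\cdot)$ and $f^k=\mathbf E_{P^k}\ell(h,\cdot)$. Bessel's inequality gives, at every example,
$$\sum_u(f_u^k-f^k)^2\le2^k\,\mathbf E_{P^k}\ell^2\le2^kf^k . \tag{9}$$
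Thus only about $2^k$ posteriors can behave unusually at level $k$. A posterior that is unusual at a low level belongs to a short list, and one union bound over that list pays for all its higher levels. The KL-divergence pays for each level separately.

We also need a maximal inequality. Let each $Y_u$ be a sum of independent centered variables bounded by $2$ in absolute value. Suppose that the variances satisfy $v_u\le e^{-2\lambda}$ and $\sum_uv_u\le V$, where $\lambda>0$. Then
$$\mathbf E\max_u|Y_u|\le2+\lambda^{-1}\ln(2+4V). \tag{10}$$
Indeed, expanding the exponential gives $\mathbf Ee^{\pm\lambda Y_u}\le\exp(v_ue^{2\lambda})\le1+2v_ue^{2\lambda}$. Summing the nonnegative variables $\cosh(\lambda Y_u)-1$ gives $\mathbf E\cosh(\lambda\max_u|Y_u|)\le1+2Ve^{2\lambda}$. Jensen's inequality then gives (10).

**Proposition 9.** *Let $1\le A\le L$ be integers, and choose the weights so that $\sum_{j\ge k}w_j=\min\{1,A/k\}$ for $k\le L$. Then the constant*
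$$\Gamma=A\ln2+C\sqrt A$$
*is a valid penalty for $\{Q_u\}$, where $C$ depends only on $\beta$ and $\delta$. However, every prior $P$ satisfies*
$$\max_u\mathrm{KL}(Q_u\|P)\ge(1-2^{-L})(A\ln2)\ln(L/A).$$

*Proof.* The average of $\mathrm{KL}(Q_u\|P)$ over $u$ is at least the mutual information between a uniform $u$ and $h\sim Q_u$. That information equals $(1-2^{-L})\ln2\sum_kkw_k$. Also,
$$\sum_kkw_k=A+\sum_{k=A+1}^LA/k\ge A\ln(L/A).$$
This proves the second claim.

For the first, fix a task and $m$. Define the linear functional
$$\Phi(f)=m\big[(1-e^{-\beta})\mathbf E_Df-\beta\,\mathbf E_Sf\big].$$
We must bound $\max_u\sum_kw_k\Phi(f_u^k)$. For $f$ with values in $[0,1]$ and $\theta>0$, convexity gives $\mathbf E_De^{-\theta f}\le\exp(-(1-e^{-\theta})\mathbf E_Df)$. Taking $\theta=\beta$ and $\theta=\beta/2$ yields
$$\mathbf Ee^{\Phi(f)}\le1,\qquad \mathbf Ee^{\Phi(f)/2}\le e^{-\gamma m\mathbf E_Df},\qquad\text{where }\gamma=(1-e^{-\beta/2})^2/2. \tag{11}$$
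Below, the constants in $O(\cdot)$ depend only on $\beta$ and $\delta$.

*Step 1: voters of large risk.* Call a voter of level $k$ *heavy* if $mR_D(h)>k/\gamma$. Since $x_+\le e^{x/2}$, (11) gives $\mathbf E\,\Phi(\ell(h,\cdot))_+\le e^{-k}$ for such a voter. Since $Q_u^k\le2^kP^k$, heavy voters contribute, for every $u$, at most
$$W_0=\sum_kw_k2^k\,\mathbf E_{P^k}\big[\Phi(\ell(h,\cdot))_+;\ h\text{ heavy}\big],$$
and $\mathbf EW_0\le1$. From now on, we set their losses to zero. Then $m\mathbf E_Df^k\le k/\gamma$.

*Step 2: ordinary levels.* By (9), the numbers $v_{u,k}=m\mathbf E_D(f_u^k-f^k)^2$ have sum over $u$ at most $2^kk/\gamma$. Define
$$I_k=\{u:\ v_{u,k}>e^{-2\sqrt k}\},\qquad\text{so that}\qquad|I_k|\le2^ke^{2\sqrt k}k/\gamma .$$
These sets do not depend on the sample. Put
$$X^k=m(\mathbf E_D-\mathbf E_S)f^k,\qquad X_u^k=m(\mathbf E_D-\mathbf E_S)(f_u^k-f^k).$$
Since $1-e^{-\beta}\le\beta$, we have $\Phi(f_u^k)\le\beta(X^k+X_u^k)$. The variance of $X^k$ is at most $k/\gamma$. By (10) with $\lambda=\sqrt k$, we have $\mathbf E\max_{u\notin I_k}|X_u^k|=O(\sqrt k)$. Moreover,
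$$\sum_kw_k\sqrt k\le\sqrt A+\int_{\sqrt A}^\infty Ax^{-2}dx=2\sqrt A .$$
It follows that
$$W=W_0+\beta\sum_kw_k\Big(|X^k|+\max_{u\notin I_k}|X_u^k|\Big)$$
has expectation $O(\sqrt A)$. Hence $W=O(\sqrt A)$ with probability at least $1-\delta/2$.

*Step 3: the remaining levels.* For $k\ge A$ and $u\in I_k$, the function $F_{u,k}=(k/A)\sum_{j\ge k}w_jf_u^j$ takes values in $[0,1]$. By (11) and a union bound, with probability at least $1-\delta/2$, all such pairs satisfy
$$\Phi(F_{u,k})\le\ln(4k^2|I_k|/\delta)\le k\ln2+O(\sqrt k).$$

Given $u$, let $k\ge A$ be the first level with $u\in I_k$. Heavy voters and the levels below $k$ contribute at most $W$. If there is no such $k$, then $W$ bounds the whole sum. The levels from $k$ on contribute
$$(A/k)\,\Phi(F_{u,k})\le A\ln2+O(A/\sqrt k)\le A\ln2+O(\sqrt A).$$
This proves the first claim. □

**Corollary 10.** *Fix $\beta>0$ and $\delta\le1/8$.*

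*(i) There are families on $n$ voters, with constant valid penalties $\Gamma_n\to\infty$, such that every prior has $\max_Q\mathrm{KL}(Q\|P)\ge(1-o(1))\,\Gamma_n\ln\ln n$.*

*(ii) For every $m$, there is a certificate whose gap $\Delta$ at $r=0$ is $O(1/m)$ for all $Q\in\mathcal Q$, while every prior has $\max_QU_P(Q,0)=\Omega(m^{-1}\ln m)$.*

*Thus the leading factor in Theorem 7 is exact, and the logarithm in Theorem 5 cannot be removed.*

*Proof.* For (i), take $L=\lfloor(\log_2n-1)/2\rfloor$ and $A=\lceil\ln L\rceil$ in Proposition 9.

For (ii), take $A=1$ and $L=m-1$, and use the certificate (8). Given $P$, let $P'=(P+P^*)/2$. Choose $u$ with $\mathrm{KL}(Q_u\|P')=\Omega(\ln m)$, and let $\kappa=(\iota_{Q_u|P'})_+\le m$. Put $a=0$ and $\rho=1-e^{-\kappa/m}$. Then $m\,\mathrm{kl}(a\|\rho)=\kappa$, and $\mathbf E_Pe^\kappa\le3$ because $P\le2P'$. The pair is therefore feasible in Definition 2. Since $\rho\ge\kappa/(2m)$, we obtain $U_P(Q_u,0)\ge\mathrm{KL}(Q_u\|P')/(2m)$. □

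Finally, the logarithms in the last row of Theorem 8 cannot be dropped. At the critical exponent, the law of the likelihood ratio does not determine the rate.

**Proposition 11.** *For every sufficiently large $m=2^J$, there are two families, each with a prior, whose log-likelihood ratios all have the same law, with tail at most $t^{-1/2}$. At sample size $m$, the first has a KL-free bound $O(m^{-1/2})$ for the first moment. Every such bound for the second is $\Omega(m^{-1/2}\ln m)$.*

*Proof.* Take $L=m$ and $\sum_{j\ge k}w_j=k^{-1/2}$ for $k\le L$.

The first family is $\{Q_u\}$, with prior $P^*$. Let $I_k=\{u:\mathbf E_D(f_u^k-f^k)^2>e^{-2k}\}$, so that $|I_k|\le e^{3k}$ by (9). Apply (10) to $X_u^k/\sqrt m$, with $\lambda=k$ and $V=2^k$. This gives $\mathbf E\max_{u\notin I_k}|X_u^k|\le5\sqrt m$. Also $\mathbf E|X^k|\le\sqrt m$. By Markov's inequality, with probability at least $15/16$, the levels with $u\notin I_k$ contribute $O(m^{-1/2})$ in total absolute value, uniformly in $u$.

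By Hoeffding's inequality and a union bound, with probability at least $15/16$, all the functions $\sqrt k\sum_{j\ge k}w_jf_u^j$ with $u\in I_k$ have deviation $O(\sqrt{k/m})$. Splitting at the first $k$ with $u\in I_k$, as in Proposition 9, gives the bound $O(m^{-1/2})$.

For the second family, the voters are the pairs $(k,s)$ with $s\in\{0,1\}^k$. The posterior indexed by $u$ puts mass $w_k$ on $(k,[u]_k)$, and the prior spreads mass $w_k$ uniformly over level $k$. The log-likelihood ratio is again $k\ln2$ on level $k$.

Let $y=1$, and let an example attach an independent uniform sign to every binary string of length at most $L$. For $1\le j<J$ and $2^j\le k<2^{j+1}$, the voter $(k,s)$ outputs the sign attached to $[s]_{2^j}$. All other voters output $0$, so every true margin has mean $0$.

Choose the bits of $u$ greedily, one dyadic block at a time. At stage $j$, we maximize over $2^{2^{j-1}}$ independent averages of $m$ signs. By the standard lower bound for such maxima, the expected value is $\Omega(\sqrt{2^j/m})$. The corresponding voters have weight $(1-2^{-1/2})2^{-j/2}$. Summing over $j$, the largest empirical first moment has expectation $\Omega(J/\sqrt m)$. By the bounded-differences inequality, it lies within $3/\sqrt m$ of its expectation with probability greater than $1/2$. □

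## 7. Conclusion

Every risk bound that holds for arbitrary voters, and that depends only on the posterior and its empirical risk, determines a prior. The PAC-Bayes argument with that prior recovers the bound up to one logarithm, and to first order for Gaussian posteriors of fixed covariance. KL-free bounds exist precisely when a common prior controls the tails of the log-likelihood ratios. Hash posteriors show that the remaining logarithm is a real advantage over every prior.

Our prior may be a mixture of exponentially many posteriors, and we do not claim that it can be computed efficiently. We also leave open a converse for bounds on the risk of the majority vote that use the whole empirical distribution of margins.
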